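# The Size of Exact Riccati Formulas in Adversarially Robust State Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

The Kalman filter and the adversarially robust state feedback controller each come from one Riccati equation. The adversarially robust state predictor is instead characterized by coupled Riccati equations. We ask whether these can be decoupled, for the soft-constrained problem with an adversary that perturbs only the state. We allow any finite sequence of arithmetic operations, radicals, eigenvalue problems and ordinary Riccati equations, and determine how large the matrices must be to give the exact gain. For almost every feasible rational instance with $n$ states and between $n/8+1$ and $n$ measurements, the answer is $2^{\Theta(n^2)}$. For large $n$, the obstruction persists if a bounded number of Riccati equations of size $O(n)$ may be placed inside a polynomial-degree search over $O(n)$ scalars. For a two-parameter family of delay lines with $n=2,3,4,\dots$ states, the required size is exactly the Pell number $5,29,169,\dots$ for almost all rational parameters. The results concern exact formulas and do not obstruct numerical solution.

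## 1 Introduction

Much of linear control theory reduces design problems to Riccati equations. The LQG controller needs two, which can be solved separately. So does the central $\mathcal H_\infty$ controller at a given level $\gamma$ (Doyle et al., 1989), and the best level is found by a scalar search around these two equations. Such reductions supply algorithms, and they are the usual starting point for perturbation analysis.

Lee et al. (2023) study linear-quadratic problems in which the disturbance is the sum of white noise and a causal adversarial input. With state feedback, their optimal controller again comes from one Riccati equation. For state prediction, which is dual to state feedback in the nominal theory, they obtain two equations coupled to each other and to the gain. They remark that this gain has no closed form, and confine their tradeoff bounds to two special cases. This leaves open whether a change of variables, a larger auxiliary system, or an extra scalar search would remove the coupling. We therefore ask: *how large must ordinary Riccati equations be, if finitely many of them are to produce the adversarially robust predictor?*

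### 1.1 Contributions

We work in the first special case of Lee et al. (2023), where the adversary pays a quadratic penalty and perturbs only the state. We define the *order* of a gain as the smallest size of eigenvalue problems and Riccati equations from which it can be obtained exactly. The number of steps is unrestricted, and radicals are free. The Kalman gain and the robust state feedback gain have order at most the state dimension $n$.

We show that the robust predictor has order $2^{\Theta(n^2)}$ for almost every feasible rational instance with $n/8+1\le p\le n$ measurements (Theorems 1 and 2). The lower bound rests on an exact embedding of a problem from enumerative geometry: finding the linear spaces contained in four quadrics. The quadratic exponent also lets us exclude, for large $n$, nondegenerate polynomial-degree searches over $O(n)$ scalars around a bounded number of Riccati equations of size $O(n)$ (Corollary 1).

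We then treat a delay line with two free parameters and $n\ge2$ states. For almost all rational parameters its order is exactly the Pell number $\ell_{2n-1}$, although its Kalman gain is rational (Theorem 3). The same number is a lower bound for almost every feasible rational instance with $p=n$. It exceeds six million at $n=10$. We close with a scalar random walk whose robust gain is not expressible by radicals.

### 1.2 Related Work

Coupled Riccati equations have appeared in mixed $\mathcal H_2/\mathcal H_\infty$ control since Bernstein and Haddad (1989) and Doyle et al. (1994). They decouple when the two performance channels coincide (Mustafa, 1989). Otherwise one can pass to a convex program (Khargonekar and Rotea, 1991; Kaminer et al., 1993). Pai et al. (2026) study existence and global optimality in continuous time, with one Riccati equation for one channel and coupled equations for two. We know of no earlier lower bound on the size of a decoupled solution. A different obstruction arises in the exact mixed problem and in Wasserstein robust filtering, where optimal transfer functions can be irrational (Megretski, 1994; Kargin et al., 2024). Here the optimal predictor has $n$ states, and the difficulty lies in its gain.

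Galois theory was used to exclude closed forms in optimization by Bajaj (1988). Recent examples of fixed dimension include Kalra and Kocharovsky (2026) and Pokutta and Stellato (2026). Nie et al. (2010) compute the algebraic degree of semidefinite programs with generic data, which gives no lower bound for the structured program arising here. Our geometric inputs are the enumeration of Debarre and Manivel (1998) and the monodromy theorem of Hashimoto and Kadets (2020). The degree count for the delay line is in the spirit of algebraic entropy (Bellon and Viallet, 1999).

**Notation:** The symmetric and alternating groups are $\mathfrak S_d$ and $\mathfrak A_d$. For a field $\mathbb K\subset\mathbb C$ and a tuple $x$ algebraic over it, $\Gamma(x/\mathbb K)$ is the Galois group of the normal closure of $\mathbb K(x)/\mathbb K$. A group *involves* another if the latter is a quotient of one of its subgroups. A discrete algebraic Riccati equation (DARE) is
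$$P=Q+A^\top PA-(A^\top PB+S)(R+B^\top PB)^{-1}(B^\top PA+S^\top),$$
with $P,Q,R$ symmetric and possibly indefinite. Its size is that of $P$. A solution is stabilizing if $A+BK$ is Schur stable, where $K=-(R+B^\top PB)^{-1}(B^\top PA+S^\top)$.

## 2 Adversarially Robust State Prediction

Consider the system
$$x_{t+1}=Ax_t+B_0w_t+B_1\delta_t,\qquad y_t=Cx_t+D_{20}w_t,$$
with $x_t\in\mathbb R^n$, $y_t\in\mathbb R^p$ and $B_0D_{20}^\top=0$. The noise $w_t$ is i.i.d. with zero mean and identity covariance. The adversary is causal, meaning that $\delta_t$ is a function of $w_{0:t}$. A predictor with gain $L$ has error
$$e_{t+1}=(A+LC)e_t+(B_0+LD_{20})w_t+B_1\delta_t,\qquad e_0=0,$$
and soft-constrained cost
$$\limsup_{T\to\infty}\frac1T\sup_{\delta\text{ causal}}\mathbb E\sum_{t=0}^{T-1}\big(\|e_t\|^2-\gamma^2\|\delta_t\|^2\big).\tag{1}$$
The problem is determined by the *instance* $\theta=(A,C,W,V,G)$, where
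$$W=B_0B_0^\top,\qquad V=D_{20}D_{20}^\top,\qquad G=\gamma^{-2}B_1B_1^\top .$$
We call an instance *feasible* if it satisfies the following assumption.

**Assumption 1.** $W\succ0$, $V\succ0$, and some gain makes $A+LC$ Schur stable with $\mathcal H_\infty$ norm from $\delta$ to $e$ less than $\gamma$.

Write $\tilde A=A+LC$ and $M=(I-YG)^{-1}Y$. The optimality conditions of Lee et al. (2023, Section 4.1) are
$$Y=Q+\tilde A^\top M\tilde A,\tag{2a}$$
$$(I-GY)\Sigma(I-YG)=\tilde A\Sigma\tilde A^\top+W+LVL^\top,\tag{2b}$$
$$LV+\tilde A\Sigma C^\top=0,\tag{2c}$$
with $Y,\Sigma$ symmetric and $Q=I$. We take $Q=I$ except in the auxiliary systems used for the lower bound. A real solution is *admissible* if $Y\succ0$, $\Sigma\succ0$ and $Y^{-1}\succ G$.

**Lemma 1.** *Under Assumption 1, equations (2) have a unique admissible solution, and its gain $L_\gamma$ is the unique minimizer of (1). Given $L_\gamma$, the matrix $Y$ is the stabilizing solution of a DARE of size $n$ with coefficients in $\mathbb Q(\theta,L_\gamma)$, and $\Sigma$ is the unique solution of the linear equation (2b).*

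Lee et al. prove that an admissible solution is optimal. Existence and uniqueness follow from the change of variables of Khargonekar and Rotea (1991); see Appendix A.1. We now make precise what it would mean to decouple (2).

**Definition 1.** A *formula of order $N$* is a finite tower of fields $\mathbb Q=\mathbb K_0\subset\dots\subset\mathbb K_m\subset\mathbb C$, in which each $\mathbb K_{i+1}$ is obtained by adjoining one of the following:

1. a radical, of any index, of an element of $\mathbb K_i$;
2. the eigenvalues of a matrix over $\mathbb K_i$ of size at most $N$;
3. the entries of the stabilizing solution of a DARE over $\mathbb K_i$ of size at most $N$.

The *order* $\operatorname{ord}(x)$ of a tuple of algebraic numbers is the least $N$ for which such a tower contains its entries.

Arithmetic and linear equations of any size, including Lyapunov equations, are free. The formula may be chosen separately for each instance.

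**Lemma 2.** *We have $\operatorname{ord}(x)\le[\mathbb Q(x):\mathbb Q]$. If $\Gamma(x/\mathbb Q)$ involves $\mathfrak A_d$ with $d\ge5$, then $\operatorname{ord}(x)\ge d$.*

The proof is in Appendix A.2. Special instances, such as those with $G=0$, have small order, so our statements are generic. A property holds for *almost every* rational point of a set if the exceptions lie in a thin set in the sense of Serre (1992, Section 3.1). Among the rational points of height at most $H$ in a fixed nonempty open set, the fraction lying in a thin set is $O(H^{-1/2}\log H)$ (Serre, 1997, Section 13.1). The feasible instances with $G\succ0$ form such an open set.

## 3 Order Bounds: General Systems

### 3.1 Upper Bound

Treat $M$ as a further symmetric unknown, subject to $M=Y+YGM$. Then (2) is a polynomial system of degree three in $np+3n(n+1)/2$ unknowns. The admissible solution is generically isolated, so Bézout's inequality gives the following bound (Appendix B.1).

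**Theorem 1.** *For all $n,p\ge1$ and almost every feasible rational instance,*
$$\operatorname{ord}(L_\gamma)\le 3^{\,np+3n(n+1)/2}.$$

### 3.2 Lower Bound

By Lemma 2, it suffices to find a large alternating group in the Galois group of (2). The solutions of (2), over all complex data together, form an irreducible variety. We may therefore look for this group at data of any signature, and transfer the conclusion to feasible instances afterwards.

Fix $r\ge2$, and let $q=2r+2$ and $m=r+q$. Let $S_1,\dots,S_4$ be symmetric $m\times m$ matrices whose free entries are algebraically independent, and let $\mathbb K$ be the field they generate. Consider the equations
$$U_j:=XS_jX^\top=0\quad(j=1,\dots,4),\qquad X=\begin{bmatrix}I_r&Z\end{bmatrix},\tag{3}$$
in the unknown $Z\in\mathbb C^{r\times q}$. There are $2r(r+1)$ equations and as many unknowns. The solutions are the $(r-1)$-planes on a general intersection of four quadrics in $\mathbb P^{m-1}$. We use two published facts.

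* **(F1)** (Debarre and Manivel, 1998, Theorems 2.1 and 4.3.) The solutions of (3) are finite in number, and each has an invertible Jacobian. Their number $d_r$ is the coefficient of $x_1^{m-1}x_2^{m-2}\cdots x_r^{m-r}$ in $\prod_{i\le j}(x_i+x_j)^4\prod_{i<j}(x_i-x_j)$.
* **(F2)** (Hashimoto and Kadets, 2020, Theorem 1.1.) The monodromy group of these solutions contains $\mathfrak A_{d_r}$. Hence so does $\Gamma(Z/\mathbb K)$.

The proof of (F2) uses the classification of finite simple groups. The first counts are $d_2=512$ and $d_3=32768$. We need their growth rate (Appendix B.2).

**Lemma 3.** $d_r\ge\max\{16^r,(4/3)^{r^2}\}$.

We now realize (3) inside (2). A signal in $\mathbb C^m$ passes through five stages, collecting noise and adversarial input. It is measured at the fifth stage, and $r$ of its coordinates must be predicted. Formally, split the state into five blocks of size $m$ and one of size $r$, so that its dimension is $16r+10$. The nonzero blocks of $A$ are
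$$A_{j+1,j}=I_m\quad(j\le4),\qquad A_{6,5}=\begin{bmatrix}I_r&0\end{bmatrix}.$$
The matrix $C$ has $q$ rows. Its only nonzero block is $C_0=\begin{bmatrix}0&I_q\end{bmatrix}$, in position five. Take $V=I$ and
$$G=\operatorname{diag}(S_1-S_2,\ S_2-S_3,\ S_3-S_4,\ S_4,\ 0,\ 0),\qquad Q=\operatorname{diag}(0,\dots,0,I_r),$$
$$W=\operatorname{diag}\Big(S_1,\ S_2,\ S_3,\ S_4,\ -C_0^\top C_0-\sum_{j=1}^4S_j,\ 0\Big).$$

**Lemma 4.** *For these data, restrict $Y$ and $\Sigma$ to be block diagonal, and $L$ to vanish except for its sixth block $Z$. Near a solution of (3), equations (2a) and (2b) determine $Y$ and $\Sigma$ rationally from $Z$, and (2c) becomes*
$$\sum_{j=1}^4\big((I-U_j)^{-2}-I\big)XS_jC_0^\top=0.\tag{4}$$
*Every solution of (3) solves (4), and the Jacobian of (4) is invertible there.*

Equation (4) is the stationarity condition for $\sum_j\operatorname{tr}\big(U_j^2(I-U_j)^{-1}\big)$. The noise at the fifth stage cancels the nominal part of the cost, and the adversary's contribution begins with $\sum_j\operatorname{tr}U_j^2$. The computation is in Appendix B.3, and Appendix B.4 combines these results as follows.

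**Theorem 2.** *Let $n\ge42$, $r=\lfloor(n-10)/16\rfloor$ and $p\ge2r+2$. For almost every feasible rational instance,*
$$\operatorname{ord}(L_\gamma)\ge d_r\ge(4/3)^{r^2}.$$
*In particular, if $n/8+1\le p\le n$, then $\operatorname{ord}(L_\gamma)=2^{\Theta(n^2)}$ for almost every feasible rational instance.*

The nominal duality between state feedback and prediction thus has no robust counterpart of this kind. For large $n$, these prediction problems cannot be reduced by arithmetic and radicals to finitely many soft-constrained state feedback problems, even of dimension $2^{O(n)}$.

### 3.3 Scalar Searches

Riccati solutions are often placed inside a search. An example is the bisection over $\gamma$ that Lee et al. (2023) use to meet an adversarial budget.

A *search of size $(s,k,N,\Delta)$* over a field has a parameter $t\in\mathbb R^s$ and $k\ge1$ DAREs, each with at most $N$ states and $N$ inputs. The coefficients of each DARE are a rational function, over that field, of $t$ and the stabilizing solutions of the earlier DAREs. The numerators and the common denominator have degree at most $\Delta\ge1$. The search returns a point $t_\star$ at which all of these are defined and $s$ further functions of the same kind vanish, with an invertible Jacobian in $t$.

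Although a DARE has $N(N+1)/2$ unknowns, its solution is a rational function of its data and the $N$ coefficients of its closed-loop characteristic polynomial. This limits the algebraic degree that a search can produce (Appendix B.5).

**Corollary 1.** *There is an absolute constant $c>0$ with the following property. For the instances in Theorem 2, suppose that $L_\gamma$ is obtained by finitely many steps of order $N$ and searches of size $(s,k,N,\Delta)$. Then*
$$k(s+kN)\log(2N\Delta)\ge cn^2 .$$

If $N$ and $s$ are $O(n)$ and $\Delta$ is polynomial in $n$, some search must therefore contain $\Omega(\sqrt{n/\log n})$ Riccati equations.

## 4 Order Bounds: Delay Lines

The constants in Theorem 2 make it informative only for large $n$. We now determine the order exactly for a simple family in every dimension $n\ge2$.

Let $C=W=B_1=I$, fix a rational $\gamma>1$, and put $g=\gamma^{-2}$. The only nonzero entries of $A$ are $A_{i+1,i}=a_i$, and $V=\operatorname{diag}(v_i)$. All the $a_i$ and $v_i$ equal one, except for $a_{n-1}=a>0$ and $v_{n-1}=v>0$. The gain $L=-A$ shows that the instance is feasible.

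The admissible $Y$, $M$ and $\Sigma$ are diagonal. Starting from $R_1=1$ and the unknown $M_1=s$, equations (2) become
$$\Sigma_i=(1+gM_i)^2R_i,\qquad \zeta_i=\frac{M_i}{1+gM_i}-1\qquad(i\le n-1),\tag{5a}$$
$$R_{i+1}=1+\frac{\Sigma_i}{1+\Sigma_i},\qquad M_{i+1}=\zeta_i(1+\Sigma_i)^2\qquad(i\le n-2),\tag{5b}$$
with the terminal condition
$$\zeta_{n-1}\big(1+\Sigma_{n-1}/v\big)^2=a^2/(1-g).\tag{6}$$
The adversary step (5a) applies a Möbius map to the cost and multiplies the covariance by a square. The measurement step (5b) does the reverse. Either kind of step alone gives an ordinary Riccati recursion in one variable, but alternating them makes the degrees grow. Define the Pell numbers by $\ell_0=0$, $\ell_1=1$ and $\ell_{k+1}=2\ell_k+\ell_{k-1}$.

**Lemma 5.** *As rational functions of $s$, we have $\deg\zeta_i=\ell_{2i-1}$, $\deg\Sigma_i=\ell_{2i}$, and $\deg\zeta_i(1+h\Sigma_i)^2=\ell_{2i+1}$ for every $h\ne0$. Moreover, $\mathbb C(\Sigma_i,\zeta_i)=\mathbb C(s)$.*

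After taking square roots, (6) intersects a fixed plane curve with a general line. This identifies its Galois group (Appendix C).

**Theorem 3.** *Fix $n\ge2$ and a rational $\gamma>1$, and let $d=\ell_{2n-1}$. For almost every pair of positive rationals $(a,v)$, the delay line satisfies*
$$\operatorname{ord}(L_\gamma)=[\mathbb Q(L_\gamma):\mathbb Q]=d,\qquad\Gamma(L_\gamma/\mathbb Q)=\mathfrak S_d .$$
*Furthermore, $\operatorname{ord}(L_\gamma)\ge d$ for almost every feasible rational instance with $n$ states and $p=n$.*

For $n=2,3,4,5$ the orders are $5$, $29$, $169$ and $985$. For $n=10$ the order is $6{,}625{,}109$. In this family the adversary and the process noise enter through the same matrix, so the obstruction is not caused by a mismatch between those two channels.

## 5 A Numerical Example

Take the random walk $A=C=W=V=B_1=1$ with $\gamma=2$. Its Kalman gain is $-(\sqrt5-1)/2\approx-0.618$. For the robust gain, write $k=1+L_\gamma\in(0,1)$ and $u=1-Y/4$. Equations (2c), (2b) and (2a) give
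$$\Sigma=\frac{1-k}{k},\qquad u^2=\frac{k(2-k)}{1-k},\qquad u\left(\tfrac34+k^2\right)=u^2+k^2 .$$
Eliminating $u$ yields $(1-k)(2-k)(3+4k^2)^2=16k(2-k^2)^2$, that is,
$$16k^6-64k^5+56k^4-8k^3+57k^2-91k+18=0,$$
and $L_\gamma\approx-0.768$.

Modulo 3, this sextic is $k$ times the irreducible quintic $k^5+2k^4+2k^3+k^2+2$. Modulo 7 it has no root. It is therefore irreducible over $\mathbb Q$, and its Galois group contains a 5-cycle, so the group is doubly transitive. A solvable doubly transitive group has prime power degree. Hence $L_\gamma$ is not expressible by radicals.

## 6 Conclusion

We showed that the coupling in soft-constrained adversarially robust prediction is a property of the optimal gain. With $n/8+1\le p\le n$ measurements, an exact decoupled formula generically needs eigenvalue problems or Riccati equations of size $2^{\Theta(n^2)}$. This supports treating the gain through convex programming, iteration and perturbation bounds. We have not determined the constant in the exponent, the growth rate for a single measurement, or the order of the corresponding continuous-time gains.

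## A Proofs from Section 2

### A.1 Proof of Lemma 1

*Proof:* For $M\succ0$, let $\mathcal Y(M)=(M^{-1}+G)^{-1}$. Consider the program
$$\min_{M\succ0,\,L}\ \operatorname{tr}\big(M(W+LVL^\top)\big)\quad\text{subject to}\quad I+\tilde A^\top M\tilde A\preceq\mathcal Y(M).\tag{7}$$

We first show that (7) is the minimization of (1). For fixed $L$, dynamic programming gives the nondecreasing recursion
$$Y_0=0,\qquad M_k=(I-Y_kG)^{-1}Y_k,\qquad Y_{k+1}=I+\tilde A^\top M_k\tilde A,$$
and the horizon-$T$ value is $\sum_{k<T}\operatorname{tr}(M_k(W+LVL^\top))$. The recursion is valid while $B_1^\top Y_kB_1\prec\gamma^2I$. If this fails, the value is infinite because $W\succ0$. If (1) is finite, then $M_k$ converges to a matrix that is feasible for (7), with objective equal to (1). Conversely, if $(M,L)$ is feasible, induction gives $Y_k\preceq\mathcal Y(M)$ and $M_k\preceq M$. Then (1) is at most the objective.

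The map $\mathcal Y$ is matrix concave, since
$$x^\top\mathcal Y(M)x=\min_z\ (x-G^{1/2}z)^\top M(x-G^{1/2}z)+\|z\|^2 .$$
Hence (7) is convex in the variables $(M,ML)$. It is strictly feasible by Assumption 1 and the strict bounded real lemma. Feasible points satisfy $M\succeq I$, so the sublevel sets are compact. Thus there is a minimizer, with a Lagrange multiplier $\Sigma\succeq0$. The Lagrangian is
$$\operatorname{tr}\big(M(W+LVL^\top+\tilde A\Sigma\tilde A^\top)\big)+\operatorname{tr}\big(\Sigma(I-\mathcal Y(M))\big).$$
Stationarity in $L$ gives (2c). Put $Y=\mathcal Y(M)$. Since $d\mathcal Y=(I-YG)\,dM\,(I-GY)$, stationarity in $M$ gives (2b). It follows that $\Sigma\succ0$, and complementary slackness gives (2a).

Every minimizer of (7) minimizes this same Lagrangian, so its gain is $-A\Sigma C^\top(V+C\Sigma C^\top)^{-1}$. Every admissible solution satisfies the KKT conditions, so it too has this gain.

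Finally, by (2b) and $W,\Sigma\succ0$, the matrix $(I-GY)^{-1}\tilde A$ is Schur stable. Factor $G=B\Lambda B^\top$ over $\mathbb Q(\theta)$, with $\Lambda\succ0$ diagonal. Then (2a) is the DARE with data $(\tilde A,B,I,-\Lambda^{-1})$, and this matrix is its closed loop. So $Y$ is its unique stabilizing solution, and (2b) determines $\Sigma$. ∎

### A.2 Proof of Lemma 2

We first record a consequence of the pencil method of Van Dooren (1981).

**Lemma 6.** *Let $P$ be the stabilizing solution of a DARE with $N$ states and $\nu$ inputs. Let $c$ be its closed-loop characteristic polynomial, and put $c^*(z)=z^Nc(1/z)$.*

1. *We have $\chi=\kappa cc^*$ with $\kappa\neq0$, where the coefficients of $\chi(z)$ are fixed integer polynomials of degree at most $2N+\nu$ in the data.*
2. *$P$ is a rational function over $\mathbb Q$, of degree $O((N+\nu)^3)$, of the data and the coefficients of $c$. The same function is valid for all nearby data.*

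*Proof:* Let $A_c=A+BK$ and
$$E=\begin{bmatrix}I&0&0\\0&A^\top&0\\0&-B^\top&0\end{bmatrix},\qquad F=\begin{bmatrix}A&0&B\\-Q&I&-S\\S^\top&0&R\end{bmatrix},\qquad\Theta=\begin{bmatrix}I\\P\\K\end{bmatrix}.$$
The DARE says that $F\Theta=E\Theta A_c$. A column operation replaces the first block column of $zE-F$ by $E\Theta(zI-A_c)$. Block elimination then gives
$$\chi(z):=\det(zE-F)=\pm\det(R+B^\top PB)\,c(z)c^*(z).$$

In particular, $E-F$ is invertible. Let $T=(E-F)^{-1}E$, so that $T\Theta=\Theta(I-A_c)^{-1}$, and put $\hat c(\mu)=\mu^Nc(1-1/\mu)$. Up to a constant, the characteristic polynomial of $T$ is the product of $\hat c(\mu)$ and $\mu^{N+\nu}c^*(1-1/\mu)$. These factors are coprime because $A_c$ is stable. So $\ker\hat c(T)$ has dimension $N$, and it equals the range of $\Theta$. Hence $(P,K)$ is the unique solution of the linear system $\hat c(T)\Theta=0$. Cramer's rule on a nonzero maximal minor gives the second claim. ∎

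*Proof of Lemma 2:* For the upper bound, use the companion matrix of a primitive element.

For the lower bound, suppose that $x$ has a formula of order $N<d$. The function $z^{-N}\chi(z)=\kappa c(z)c(1/z)$ is a nonzero polynomial of degree at most $N$ in $z+1/z$. By Lemma 6, a Riccati step may therefore be replaced by splitting that polynomial and taking square roots. After enlarging the tower, every step splits a binomial or a polynomial of degree at most $N$.

Pass to normal closures over $\mathbb Q$. Each successive Galois group embeds in a product of solvable groups or of copies of $\mathfrak S_N$. A simple group involved in a finite group is involved in any given normal subgroup or in the quotient by it. So $\mathfrak A_d$ is involved in $\mathfrak S_N$. This is impossible, since $d!/2>N!$. ∎

## B Proofs for Section 3

### B.1 Specialization and Proof of Theorem 1

A *family* is a dominant morphism $\pi:\mathcal X\to\mathcal P$ over $\mathbb Q$, where $\mathcal P$ is an affine space and $\mathcal X$ is a Zariski open subset of an affine space of the same dimension. A complex point is *generic* if its coordinates are algebraically independent. Put $\Gamma(\pi)=\Gamma\big(x/\mathbb Q(\pi(x))\big)$ for generic $x$. The next lemma is standard.

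**Lemma 7.** *Let $\pi$ be a family.*

1. *If $\pi(x)$ has coordinates in $\mathbb K$ and $d\pi$ is invertible at $x$, then $\Gamma(\pi)$ involves $\Gamma(x/\mathbb K)$.*
2. *For almost every rational $\theta$, the fiber over $\theta$ is finite, and each point $x$ in it has $\Gamma(x/\mathbb Q)\cong\Gamma(\pi)$.*

*Proof:* Part 2 is Hilbert's irreducibility theorem (Serre, 1992, Proposition 3.3.1).

For part 1, let $\mathcal R'\subset\mathcal R''$ be the integral closures of $\mathbb Q[\mathcal P]$ in $\mathbb Q(\mathcal X)$ and in its normal closure. By Zariski's main theorem, the set where $d\pi$ is invertible is an open subscheme of $\operatorname{Spec}\mathcal R'$. So $x$ defines a homomorphism $\varphi:\mathcal R'\to\mathbb C$ whose image generates $\mathbb Q(x)$. Extend $\varphi$ to $\mathcal R''$. Its image then generates a normal extension of $\mathbb Q(\pi(x))$, whose Galois group is a quotient of a decomposition subgroup of $\Gamma(\pi)$ (Lang, 2002, Proposition VII.2.5). Passing to the base field $\mathbb K$ takes a subgroup, and passing to the normal closure of $\mathbb K(x)$ takes a quotient. ∎

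Two families describe (2). In the first, $Q$ is part of the data. Let $\mathcal P$ be the space of tuples $(A,C,W,V,G,Q)$. Let $\mathcal X$ be the set of tuples $(\tilde A,C,\Sigma,V,G,Y)$ with $V$ and $I-YG$ invertible, which we regard as an open subset of $\mathcal P$. With $L=-\tilde A\Sigma C^\top V^{-1}$, define $\pi$ by
$$A=\tilde A-LC,\qquad W=(I-GY)\Sigma(I-YG)-\tilde A\Sigma\tilde A^\top-LVL^\top,\qquad Q=Y-\tilde A^\top M\tilde A .$$
The fibers of $\pi$ are the solution sets of (2). At the point $o=(0,0,0,I,0,0)$ the differential $d\pi$ is the identity, so $\pi$ is a family.

The second family $\pi_1:\mathcal X_1\to\mathcal P_1$ consists of the solutions with $Q=I$ and $\det Y\ne0$, mapped to their instances. The entries of $(\tilde A,C,\Sigma,V,M)$ are free coordinates on it, because
$$Y=I+\tilde A^\top M\tilde A,\qquad G=Y^{-1}-M^{-1}.$$
It contains every admissible solution, so it is dominant by Lemma 1.

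*Proof of Theorem 1:* The equation $M=Y+YGM$ implies $(I-YG)(I+MG)=I$. The solutions of the cubic system with $\det Y\ne0$ therefore form a fiber of $\pi_1$. By Lemma 7, the admissible solution is isolated for almost every instance. Its Galois conjugates are isolated solutions as well. Bézout's inequality bounds their number by $3^{np+3n(n+1)/2}$, and Lemma 2 applies. ∎

The following lemma transfers a Galois group from one structured solution to almost every feasible instance.

**Lemma 8.** *Let $\mathcal P_0\subset\mathcal P$ be an affine subspace, defined over $\mathbb Q$ and containing $o$, such that $\pi$ restricts to a map $\pi_0:\mathcal X\cap\mathcal P_0\to\mathcal P_0$. Suppose that $d\pi_0$ is invertible at $x_0$, that $\pi(x_0)$ has coordinates in $\mathbb K$, and that $\Gamma(x_0/\mathbb K)$ involves $\mathfrak A_d$ with $d>\max\{4,n\}$. Then $\operatorname{ord}(L_\gamma)\ge d$ for almost every feasible rational instance.*

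*Proof:* Since $d\pi_0$ is the identity at $o$, the map $\pi_0$ is a family. By Lemma 7, $\Gamma(\pi_0)$ involves $\mathfrak A_d$. The function $\det d\pi$ is nonzero at $o$, and hence at a generic point of $\mathcal X\cap\mathcal P_0$. Applying Lemma 7 at that point shows that $\Gamma(\pi)$ involves $\Gamma(\pi_0)$, and so $\mathfrak A_d$.

Next we normalize $Q$. Let $x\in\mathcal X$ be generic and put $\mathbb F=\mathbb Q(\pi(x))$. Factor $Q=T^\top T$ with $T$ upper triangular. The field $\mathbb F'=\mathbb F(T)$ is generated by square roots of elements of $\mathbb F$. So $\Gamma(x/\mathbb F')$ is a normal subgroup of $\Gamma(\pi)$ with abelian quotient, and it involves $\mathfrak A_d$.

The change of state coordinates $e\mapsto Te$ takes $x$ to a point $x_1\in\mathcal X_1$, with instance $\theta_1$. We have $\mathbb F'=\mathbb Q(\theta_1,T)$ and $\mathbb F'(x)=\mathbb F'(x_1)$. Counting transcendence degrees shows that $\theta_1$ is generic. Hence $x_1$ is generic, and $d\pi_1$ is invertible there. By Lemma 7, $\Gamma(\pi_1)$ involves $\Gamma(x_1/\mathbb F')$, and so $\mathfrak A_d$.

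By Lemmas 7 and 2, the admissible solution has order at least $d$ for almost every feasible rational instance. By Lemma 1, its order is at most $\max\{\operatorname{ord}(L_\gamma),n\}$. Since $d>n$, the claim follows. ∎

### B.2 Proof of Lemma 3

*Proof:* Let $s_\lambda$ be the Schur polynomial in $r$ variables, and let $\mathsf V_\lambda$ be the corresponding representation of $GL_r$. For $\sigma=(r,r-1,\dots,1)$, the bialternant formula gives $\prod_{i\le j}(x_i+x_j)=2^rs_\sigma$. In particular, $\dim\mathsf V_\sigma=2^b$ with $b=\binom r2$.

By (F1), $d_r/16^r$ is the coefficient of $s_{(q,\dots,q)}$ in $s_\sigma^4$. This is the dimension of the space of $SL_r$-invariants in $\mathsf V_\sigma^{\otimes4}$. Write $\mathsf V_\sigma^{\otimes2}=\bigoplus_\lambda c_\lambda\mathsf V_\lambda$. Since $\mathsf V_\sigma$ is self-dual for $SL_r$,
$$d_r=16^r\sum_\lambda c_\lambda^2\ge16^r .$$

Each $\lambda$ that occurs is dominated by $2\sigma$. It has at most $r$ parts, each at most $2r$, so there are at most $\binom{3r}{r}\le8^r$ such $\lambda$. Put $\epsilon=\lambda-2\sigma$. Its partial sums are nonpositive and its total is zero. Weyl's dimension formula gives
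$$\log\frac{\dim\mathsf V_\lambda}{3^b}=\sum_{i<j}\log\Big(1+\frac{\epsilon_i-\epsilon_j}{3(j-i)}\Big)\le\frac13\sum_i\epsilon_ih_i,\qquad h_i=\sum_{j\ne i}\frac1{j-i}.$$
The sequence $h_i$ is decreasing, so summation by parts shows that the right side is nonpositive. Thus $\dim\mathsf V_\lambda\le3^b$. By Cauchy–Schwarz,
$$16^b=\Big(\sum_\lambda c_\lambda\dim\mathsf V_\lambda\Big)^2\le8^r\,9^b\sum_\lambda c_\lambda^2 .$$
Hence $d_r\ge2^r(4/3)^{r(r-1)}\ge(4/3)^{r^2}$. ∎

### B.3 Proof of Lemma 4

*Proof:* The $(6,5)$ block of $\tilde A$ is $X$. Put $H=X^\top X$, $S_5=S_6=0$ and $T_j=I-S_jH$. Then $G_j=S_j-S_{j+1}$ for $j\le5$. Since $\det T_j=\det(I-XS_jX^\top)$, each $T_j$ is invertible near a solution of (3).

Equation (2a) reads $Y_6=M_6=I$, $Y_5=H$, and $Y_j=M_{j+1}$ for $j\le4$. Descending induction from $j=5$ gives
$$Y_j=HT_{j+1}^{-1},\qquad I-G_jY_j=T_jT_{j+1}^{-1},\qquad M_j=Y_j(I-G_jY_j)^{-1}=HT_j^{-1}.$$
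With $\Sigma_0=0$, the first five blocks of (2b) become
$$T_{j+1}^{-1}\Sigma_jT_{j+1}^{-\top}=T_j^{-1}\Sigma_{j-1}T_j^{-\top}+T_j^{-1}W_jT_j^{-\top}.$$
The sixth block is $\Sigma_6=X\Sigma_5X^\top+ZZ^\top$. Summing the first five and using $S_jT_j^{-\top}=T_j^{-1}S_j$, we obtain
$$\Sigma_5=\sum_{j=1}^4(T_j^{-2}-I)S_j-C_0^\top C_0 .$$
The only nontrivial block of (2c) is $Z+X\Sigma_5C_0^\top=0$. Since $XC_0^\top=Z$, $C_0C_0^\top=I$ and $XT_j=(I-U_j)X$, this is (4).

Equation (4) holds when every $U_j$ vanishes. At such a point, let
$$J_j(\dot Z)=\dot ZC_0S_jX^\top+XS_jC_0^\top\dot Z^\top$$
be the derivative of $U_j$. The derivative of the left side of (4) is $\mathcal H(\dot Z)=2\sum_jJ_j(\dot Z)XS_jC_0^\top$. For any $Z'$,
$$\operatorname{tr}\big(\mathcal H(\dot Z)Z'^\top\big)=\sum_{j=1}^4\operatorname{tr}\big(J_j(\dot Z)J_j(Z')\big).$$
By (F1), $(J_1,\dots,J_4)$ is an isomorphism onto the quadruples of symmetric $r\times r$ matrices. The trace form on that space is nondegenerate, so $\mathcal H(\dot Z)=0$ forces $\dot Z=0$. ∎

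### B.4 Proof of Theorem 2

*Proof:* Pad the system of Lemma 4 to $n$ states and $p$ measurements. All new entries are zero, except that $V=I$. Let $\mathcal P_0$ consist of the tuples with the following block pattern:

* $A$ is supported on the blocks $(j+1,j)$ with $j\le5$;
* $C$ is supported on its first $q$ rows and fifth block column;
* $W$, $G$ and $Q$ are block diagonal and vanish on the added states;
* $V=\operatorname{diag}(V_0,I_{p-q})$.

For a point of $\mathcal X\cap\mathcal P_0$, the gain $L$ is supported on its sixth block row and first $q$ columns. The formulas for $\pi$ then show that it preserves $\mathcal P_0$.

Lemma 4 turns a solution $Z$ of (3) into a point $x_0\in\mathcal X\cap\mathcal P_0$, with $\pi(x_0)$ defined over $\mathbb K$ and $\mathbb K(x_0)=\mathbb K(Z)$. A vector in the kernel of $d\pi_0$ at $x_0$ solves the linearization of (2) within the pattern. The recursions of Appendix B.3 express $\dot Y$ and $\dot\Sigma$ linearly in $\dot Z$, and $\mathcal H(\dot Z)=0$. So the kernel is trivial.

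By (F2), $\Gamma(x_0/\mathbb K)$ involves $\mathfrak A_{d_r}$. Also $d_r\ge16^r>16r+25\ge n$. Lemmas 8 and 3 give the lower bound. Since $2r+2\le n/8+1$, Theorem 1 gives the last claim. ∎

### B.5 Proof of Corollary 1

*Proof:* Consider one search. For its $j$th DARE, introduce as unknowns a scalar $\kappa_j$ and the coefficients of a monic polynomial $c_j$. Replace each Riccati solution, in turn, by the rational function of Lemma 6. Impose the identities $\chi_j=\kappa_jc_jc_j^*$ and the $s$ final equations, and clear denominators. This gives a polynomial system in at most $s+k(N+1)$ unknowns. Each substitution multiplies degrees by $O(N^3\Delta)$, so the system has degree $(2N\Delta)^{O(k)}$.

We claim that the solution corresponding to $t_\star$ is isolated. The map $(c,\kappa)\mapsto\kappa cc^*$ has an injective differential when $c$ is monic and stable and $\kappa\ne0$. Indeed, suppose that $\dot\kappa cc^*+\kappa(\dot cc^*+c\dot c^*)=0$. Since $c$ and $c^*$ are coprime, $c$ divides $\dot c$. As $\deg\dot c<\deg c$, we get $\dot c=0$ and $\dot\kappa=0$. The map is therefore locally injective.

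By the implicit function theorem, the stabilizing solutions extend analytically to complex $t$ near $t_\star$. By local injectivity and induction on $j$, in any nearby solution of the polynomial system each $c_j$ is the true closed-loop polynomial at $t$. The invertible Jacobian of the final equations then forces $t=t_\star$, which proves the claim.

By Bézout's inequality, $t_\star$ has degree at most $(2N\Delta)^{O(k(s+kN))}$ over the current field. Each search can thus be replaced by an eigenvalue step of that size. Comparing with Theorem 2 and taking logarithms gives the result. ∎

## C Proofs for Section 4

We first derive (5) and (6). Repeat the argument of Appendix A.1 with $M$ diagonal and $L$ supported on the subdiagonal. The restricted program is strictly feasible at $L=-A$ with $M$ a large multiple of $I$, and its multiplier is diagonal. Both sides of (2a) and (2b) are then diagonal, and (2c) is subdiagonal. So its KKT conditions give an admissible solution of (2), which is the only one by Lemma 1.

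Equation (2c) gives $\tilde A_{i+1,i}=a_i/(1+\Sigma_i/v_i)$. Let $R_i$ be the $i$th diagonal entry of the right side of (2b). Then $R_1=1$, $Y_n=1$, and
$$R_{i+1}=1+\frac{a_i^2\Sigma_i}{1+\Sigma_i/v_i},\qquad Y_i-1=\frac{a_i^2M_{i+1}}{(1+\Sigma_i/v_i)^2},\qquad 1-gY_i=\frac1{1+gM_i}.$$
With $\zeta_i=Y_i-1$, these give (5) and (6).

### C.1 Proof of Lemma 5

*Proof:* The degree of a rational function is its number of poles on the Riemann sphere, with multiplicity. We prove the following statement by induction on $i$:

> $\deg R_i=\ell_{2i-2}$ and $\deg M_i=\ell_{2i-1}$. At each pole of $R_i$ we have $M_i=0$, and at each pole of $M_i$ we have $R_i\in\{1,2\}$.

It holds for $R_1=1$ and $M_1=s$. Assume it for $i$.

The function $\Sigma_i=(1+gM_i)^2R_i$ has the poles of $R_i$ with the same orders, and those of $M_i$ with doubled orders. So $\deg\Sigma_i=\ell_{2i}$. The function $\zeta_i$ is a Möbius transform of $M_i$, so $\deg\zeta_i=\ell_{2i-1}$.

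At a pole of $\Sigma_i$, the value of $\zeta_i$ is $-1$ or $1/g-1$, and both are nonzero. At a pole of $\zeta_i$ we have $M_i=-1/g$, so $R_i$ is finite and $\Sigma_i=0$. Hence no pole cancels in $\zeta_i(1+h\Sigma_i)^2$, and its degree is $\ell_{2i-1}+2\ell_{2i}=\ell_{2i+1}$.

Taking $h=1$ gives $\deg M_{i+1}$, and $\deg R_{i+1}=\deg\Sigma_i$. At a pole of $R_{i+1}$ we have $\Sigma_i=-1$, so $\zeta_i$ is finite and $M_{i+1}=0$. At a pole of $M_{i+1}$ we have $\Sigma_i\in\{0,\infty\}$, so $R_{i+1}\in\{1,2\}$. This completes the induction.

Both (5a) and (5b) can be inverted rationally, which gives $\mathbb C(\Sigma_i,\zeta_i)=\mathbb C(s)$. ∎

### C.2 Proof of Theorem 3

*Proof:* Write $\Sigma=\Sigma_{n-1}$, $\zeta=\zeta_{n-1}$, $h=1/v$ and $b=a/\sqrt{1-g}$. Equation (6) is $\zeta(1+h\Sigma)^2=b^2$, which has degree $d$ in $s$ by Lemma 5.

The degree $\ell_{2n-3}$ of $\zeta$ is odd, so $\zeta$ is not a square in $\mathbb C(s)$. The curve $\eta^2\zeta(s)=1$ is therefore irreducible. By the last part of Lemma 5, $(s,\eta)\mapsto(\Sigma(s),\eta)$ maps it birationally onto an irreducible plane curve $\mathcal C$.

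For general $(h,b)$, the roots of (6) avoid any fixed finite set of values of $s$, and the line $1+h\Sigma=b\eta$ avoids any fixed finite subset of $\mathcal C$. So
$$s\mapsto\big(\Sigma(s),\ (1+h\Sigma(s))/b\big)$$
is a bijection from the roots onto the intersection of $\mathcal C$ with that line. These lines form a dense open set of all lines. The monodromy group of a general line section of an irreducible complex plane curve is the full symmetric group (Arbarello et al., 1985, Section III.1). Thus (6) has Galois group $\mathfrak S_d$ over $\mathbb C(a,v)$, and hence over $\mathbb Q(a,v)$.

By Hilbert's irreducibility theorem, for almost every rational $(a,v)$ the numerator of (6) is irreducible of degree $d$ over $\mathbb Q$, with Galois group $\mathfrak S_d$. The admissible value of $s=M_1$ is one of its roots. The recursion (5) computes $L_\gamma$ rationally from $s$. Conversely, (2a) computes $s$ rationally from $L_\gamma$, backwards from $Y_n=1$. So $\mathbb Q(L_\gamma)=\mathbb Q(s)$, and Lemma 2 gives $\operatorname{ord}(L_\gamma)=d$.

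For the last claim, fix one such pair $(a,v)$, and let $x_0$ be its admissible solution. Let $\mathcal P_0$ consist of the tuples with $A$ subdiagonal and all other matrices diagonal. This subspace contains $o$ and is preserved by $\pi$. Every step of the elimination (5) is regular at $x_0$, and $s$ is a simple root of (6). So $d\pi_0$ is invertible at $x_0$. Since $d>\max\{4,n\}$, Lemma 8 applies with $\mathbb K=\mathbb Q$. ∎
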